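# The Minimax Gain of Feature Grouping with Many Similar Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature grouping is meant to reduce variance, but its oracle guarantees need groups that are well separated relative to the noise. We ask what can be guaranteed when the groups are numerous and may be similar. Let $G$ be the largest fraction of the least-squares error that one estimator can remove for all vectors of $d$ coefficients with at most $K$ distinct values. Assume an orthogonal design, Gaussian noise of known variance, $K\ge d^{1/3}$ and $(d-K)/\log d\to\infty$. We prove that $G$ has order $(1/K-1/d)^2\log d$, and we find the leading constant when $K/d\to0$ and when $K/d\to1$. In the first case, $G\sim\log(dK)/(2K^2)$. The hard instances are randomly shifted arithmetic progressions of groups, and the matching estimator shrinks by deconvolved ranks. Under the same assumptions, the Discriminative Feature Grouping (DFG) method misses the optimal gain by at least a logarithmic factor, however it is tuned from the data. Its worst-case gain is at most $5/32+o(1)$ times that of the generalized fused Lasso.

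## Introduction

Feature grouping methods estimate regression coefficients while encouraging some of them to coincide. Standard examples are the generalized fused Lasso (GFLasso) and OSCAR (Bondell and Reich 2008). Han and Zhang (2015) pointed out that applications often contain many groups with close but unequal coefficients. Their motivating example has 637 groups for 8141 genes. They proposed the DFG method, whose regularizer pulls each coefficient toward the midpoints of other pairs, and they proved an oracle property for its adaptive version, ADFG.

An oracle that knows the $K$ groups removes a fraction $1-K/d$ of the least-squares error. However, the oracle property fixes the coefficients as the sample grows, so similar groups eventually become easy to tell apart. Such limits are not uniform (Leeb and Pötscher 2008). Later recovery guarantees assume separation explicitly (Ke, Fan, and Wu 2015; Stokell, Shah, and Tibshirani 2021; Behdin et al. 2026). Minimax bounds without separation give the risk up to constant factors (She, Shen, and Zhang 2022), which does not determine the improvement over least squares.

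The closest work concerns scalar mixtures. Barletta and Dytso (2026) prove a lower bound of order $\log K/K^2$ on the Fisher information of a $K$-component Gaussian location mixture. This information is the gain available when the coefficients are drawn independently from a *known* law with $K$ atoms. Ma, Wu, and Yang (2024) determine, up to constants, how many atoms are needed to approximate general Gaussian mixtures. In feature grouping the group values are unknown, and each may be shared by only a few features.

In this paper, we study that problem for orthogonal designs and Gaussian noise of known variance, with $K\ge d^{1/3}$ and $(d-K)/\log d\to\infty$. We bound the worst-case gain of every estimator, including ADFG, and construct an estimator that attains the order of the bound. The constants match when $K/d\to0$ or $K/d\to1$. For example, with ten features per group on average, the oracle gains 90%, while the best uniform gain is $\Theta(\log d/d^2)$. The scalar mixture calculation gives the wrong constant when $d=K^a$ with $1<a<3$.

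We also show that DFG falls short of the optimum by at least a logarithmic factor. If $d/(K\log^2K)\to\infty$, so does every permutation-invariant convex regularizer. Celentano and Montanari (2022) establish a different barrier for convex penalties, for random designs and a fixed prior.

**Notations:** $\varphi_a$ is the centered Gaussian density with variance $a$, and $I(f)=\int f'^2/f$ is the Fisher information. A bar denotes an average over $i=1,\dots,d$. We write $\ell=\log d$. A quantity is *negligible* if it is $O(d^{-c})$ for every $c$. Constants $C$ may change from line to line and may depend on objects declared fixed.

## Background

Let $\mathbf y=\mathbf X\beta+\epsilon$, where $\mathbf X\in\mathbb R^{n\times d}$ has rank $d$, $\epsilon\sim\mathcal N(0,\sigma^2\mathbf I)$, and $\sigma$ is known. Let $\Theta_K$ be the set of vectors with at most $K<d$ distinct entries, and let $m_i=|\{j:\beta_j=\beta_i\}|$. Thus $\overline{1/m}\le K/d$ on $\Theta_K$.

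GFLasso adds $\lambda_1\|\beta\|_1+\lambda_2\sum_{i<j}|\beta_i-\beta_j|$ to the loss $\frac12\|\mathbf y-\mathbf X\beta\|^2$. DFG adds $\lambda_1\|\beta\|_1+\lambda_2\Omega_{GD}(\beta)$, where
$$\Omega_{GD}(\beta)=\sum_i\sum_{j<k;\ j,k\ne i}\max\{|\beta_i-\beta_j|,|\beta_i-\beta_k|\}.$$

We use the mean square error of Han and Zhang (2015), normalized by that of least squares:
$$\mathrm{Gain}(\widehat\beta,\beta)=1-\frac{\mathbb E\|\mathbf X(\widehat\beta-\beta)\|^2}{\sigma^2d},\qquad G_{\mathbf X}(d,K)=\sup_{\widehat\beta}\inf_{\beta\in\Theta_K}\mathrm{Gain}(\widehat\beta,\beta).$$
We call the inner infimum the *worst-case gain*. Randomized estimators are allowed. By Jensen's inequality, this does not change the supremum.

If $\mathbf X^T\mathbf X=n\mathbf I$, sufficiency and rescaling reduce the model to $x=\beta+z$ with $z\sim\mathcal N(0,\mathbf I_d)$. The minimax gain then depends on neither $n$ nor $\sigma$, and we write it as $G(d,K)$. For $\widehat\beta=x-g$,
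$$d\cdot\mathrm{Gain}=\mathbb E[2\langle z,g\rangle-\|g\|^2].\tag{1}$$

We use three classical facts.

- If $g$ is Lipschitz in $x$, then $\mathbb E\langle z,g\rangle=\mathbb E\operatorname{div}g$ (Stein 1981).
- If a prior gives $x$ the marginal density $P$, then $\mathbb E[z\mid x]=-\nabla\log P(x)$. The largest average gain under this prior is $\frac1d\mathbb E\|\nabla\log P\|^2$ (Brown 1971).
- Convolution does not increase Fisher information.

We also use the density $f_*(t)=2\cos^2(\pi t)$ on $[-\frac12,\frac12]$, which comes from the bounded normal mean problem (Bickel 1981). It has $I(f_*)=4\pi^2$.

## Progression Priors and Rank Shrinkage

In this section, we describe the hard instances and the estimator. Define
$$N=\Big(\frac1K-\frac1d\Big)^{-1},\qquad \psi=\frac{\log(dN)}{2N^2}.$$
Note that $K\le N\le d^2$. Each construction uses a frequency $\omega$, the spacing $h=2\pi/\omega$ and the length $L=Nh$. Fix $\varepsilon\in(0,\frac12)$.

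### The Progression Prior

Set $\omega^2=\frac{1+\varepsilon}2\log(dN)$. Fix a compactly supported $C^1$ density $f$ with $I(f)<\infty$. Cut the real line into cells of length $\ell^3$, and give each cell $a$ an independent uniform shift $s_a\in[0,h)$.

Given the shifts, generate the coefficients independently as follows. Draw $c_i$ from the density $f(\cdot/L)/L$, and let $a$ be its cell. Add $\mathcal N(0,\ell)$ noise to $c_i$, and round the result to the nearest point of $s_a+h\mathbb Z$. This point is $\beta_i$.

**Remark 1** *The available group values form runs of arithmetic progressions, the pattern that the midpoint term of DFG rewards. Because the shifts are independent, an estimator must locate each run from the few observations near it.*

### The Rank Shrinkage Estimator

Now set $\omega^2=\frac{1-\varepsilon}2\log(dN)$. For $0\le a\le3$ and large $d$, let
$$F_a(t)=\frac{c\,\ell}{2\pi\sqrt{\ell^2-a}}\int_{-\omega}^{\omega}\Big(1-\frac{|\xi|}\omega\Big)\exp\Big(\frac{-t^2+2\mathrm i\ell^2\xi t+a\ell^2\xi^2}{2(\ell^2-a)}\Big)d\xi .$$
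Then $F_0$ is the Fejér density multiplied by $ce^{-t^2/(2\ell^2)}$. We choose $c$ so that $\int F_0=1$, which gives $1\le c=1+o(1)$. Completing the square shows that $F_a*\varphi_b=F_{a-b}$ for $b\le a$. Since $\omega^2=O(\ell)$,
$$F_0\ge0,\qquad F_0(0)\ge1/h,\qquad |F_a(t)|\le C\omega\, e^{a\omega^2/2}e^{-t^2/(2\ell^2)}.\tag{2}$$

Draw $\zeta\sim\mathcal N(0,\mathbf I_d)$ and put $x'=x+\ell\zeta$ and $x''=x-\zeta/\ell$. These vectors are independent with mean $\beta$, and the coordinates of $x''$ have variance $v=1+\ell^{-2}$. Define
$$H(t)=\frac1{1+e^{-t/\ell^4}},\qquad w=H(1-H)=\ell^4H',\qquad q(t)=\int_{-\infty}^tF_{2v}-H(t),$$
$$u_i=\frac1d\sum_{j\ne i}H(x_i'-x_j'),\qquad \rho_i=\frac1d\sum_{j\ne i}w(x_i'-x_j'),\qquad r_i=\frac1d\sum_{j\ne i}q(x_i''-x_j'').$$
Here $u_i$ is a smoothed rank, $\rho_i$ measures crowding, and $r_i$ sharpens the rank. To damp the sharpening in crowded regions, let
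$$b_i=\frac{L\rho_i}{\ell^4},\qquad \chi_i=\chi\Big(\frac{\bar b+Kb_i/N}{\ell}\Big),\qquad \chi(t)=(1+t^\delta)^{-1/\delta},$$
where $\delta>0$ is an absolute constant chosen in the proof. For a fixed score function $W\in C^2[0,1]$ with $W'>0$, the estimator is
$$\widehat\beta_i=x_i-g_i,\qquad g_i=\frac1L\big[W(u_i)+W'(u_i)\chi_ir_i\big].\tag{3}$$
It needs $O(d^2)$ kernel evaluations.

**Remark 2** *Several ingredients are borrowed. Bounding multiplicities through a Fejér kernel is due to Montgomery (1973). We also use deconvolution kernels (Stefanski and Carroll 1990), Gaussian data splitting (Rasines and Young 2023), and Gaussian smoothing of lattices (Micciancio and Regev 2007).*

## Theoretical Analysis

In this section, $d\to\infty$ and $K=K(d)<d$. We make two assumptions:

- ***A.1*** $K\ge d^{1/3}$;
- ***A.2*** $(d-K)/\log d\to\infty$.

**Theorem 1** *Under **A.1** and **A.2**,*
$$\big(3/\pi^2-o(1)\big)\psi\le G(d,K)\le(4+o(1))\psi .$$
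*Moreover:*

- *If $K/d\to0$, then $G(d,K)\sim\psi\sim\dfrac{\log(dK)}{2K^2}$.*
- *If $K/d\to1$, then $G(d,K)\sim\dfrac{12}{\pi^2}\psi\sim\dfrac{6(d-K)^2}{\pi^2d^4}\log\dfrac{d^3}{d-K}$.*

The upper bounds apply to every estimator. They are compatible with the oracle property of ADFG because, in the original units, the hard coefficients scale as $\sigma/\sqrt n$. The order of the gain extends to all designs with bounded condition number.

**Corollary 1** *If $\mathbf X^T\mathbf X$ has condition number $\kappa$, then $G/\kappa\le G_{\mathbf X}\le\kappa G$. In particular, $G_{\mathbf X}=\Theta(\psi)$ under **A.1** and **A.2** when $\kappa$ is bounded.*

**Remark 3** *Let $J_K$ be the infimum of $I(\pi*\varphi_1)$ over laws $\pi$ with at most $K$ atoms. This is the best upper bound on $G(d,K)$ obtainable from an i.i.d. prior supported on $\Theta_K$. Since it holds for every $d$, Theorem 1 gives $J_K\ge G(K^3,K)\sim2\log K/K^2$. For $d\sim K^a$ with $1<a<3$, it follows that $G(d,K)\le(\frac{1+a}4+o(1))J_K$. Such priors are therefore not asymptotically least favorable for the gain.*

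We next compare regularizers. Let $\nu=d^{-2}\min_{\Theta_K}\sum_i(m_i-1)$. The minimum is attained by $K$ groups whose sizes differ by at most one, and $1/N\le\nu\le2/N$.

**Theorem 2** *In the model $x=\beta+z$, under **A.1** and **A.2**:*

- *GFLasso with $\lambda_1=0$ and $\lambda_2=3\nu/(\sqrt\pi d)$ has worst-case gain at least $(\frac3\pi-o(1))\nu^2$.*
- *DFG, with $\lambda_1,\lambda_2\ge0$ chosen by any measurable rule from $x$, has worst-case gain at most $(\frac{15}{32\pi}+o(1))\nu^2$.*

The ratio of these constants is $5/32$, and $\nu^2=\Theta(\psi/\log d)$. The next theorem shows that, unless the average group is very small, no permutation-invariant convex redesign of $\Omega_{GD}$ recovers the logarithm.

**Theorem 3** *Assume **A.1** and $d/(K\log^2K)\to\infty$. Let $\widehat\beta$ minimize $\frac12\|x-b\|^2+R(b)$, where the convex permutation-invariant function $R:\mathbb R^d\to\mathbb R$ may itself be selected measurably from $x$. Then the worst-case gain of $\widehat\beta$ is at most $(2\pi+o(1))/K^2$.*

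Theorem 3 covers the Lasso, the elastic net, GFLasso, OSCAR and DFG. It does not cover the coordinate-dependent weights of ADFG.

## Proofs

### Theorem 1: Upper Bounds on the Gain

We use the progression prior and put $\alpha=e^{-\omega^2/2}$.

**Step 1: the law of one observation.** Poisson summation gives
$$\vartheta(t):=h\sum_{k\in\mathbb Z}\varphi_{\ell/(1+\ell)}(t-kh)=1+2\sum_{k\ge1}e^{-k^2\omega^2\ell/(2+2\ell)}\cos(k\omega t).$$
Since $\omega^2=O(\ell)$, we have $|\vartheta-1|\le C\alpha$ and $|\vartheta'|\le C\omega\alpha$.

Let $Y=c_1+U$, with $U$ independent and uniform on $[-h/2,h/2]$. Given $c_1$ and the shifts, the probability of rounding to a lattice point $\theta$ is $h\,\mathbb E_U\varphi_\ell(\theta-Y)$. Multiplying by $\varphi_1(t-\theta)$ and summing, we find that $x_1$ has conditional density
$$p_s(t)=\sum_a\mathbb E\Big[\mathbb I(c_1\in a)\,\varphi_{1+\ell}(t-Y)\,\vartheta\Big(\frac{\ell t+Y}{1+\ell}-s_a\Big)\Big]$$
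given the shifts $s$.

Write the $a$th summand as $p_a+e_{a,s_a}$, where $p_a$ is obtained by replacing $\vartheta$ with 1. Define $\tilde p_a$ by replacing $\vartheta$ with $\omega+|t-Y|/(1+\ell)$. Then $e_{a,s_a}$ and its derivative have mean zero over $s_a$, and
$$|e_{a,s_a}|\le C\alpha p_a,\qquad |e'_{a,s_a}|\le C\alpha\tilde p_a.\tag{4}$$
Let $p=\sum_ap_a$ and $\tilde p=\sum_a\tilde p_a$. Since $p$ is a convolution of $f(\cdot/L)/L$, we have $I(p)\le I(f)/L^2$. Cauchy–Schwarz gives $\int\tilde p^2/p\le C\ell$.

**Step 2: the Bayes gain.** Let $\hat p$ be the conditional density of $x_1$ given $x_2,\dots,x_d$. By exchangeability and Brown's identity, the Bayes gain is $\mathbb EI(\hat p)$.

Let $\tau_a$ be the total variation distance between the prior of $s_a$ and its posterior given $x_2,\dots,x_d$. By (4),
$$\hat p\ge(1-C\alpha)p,\qquad|\hat p'-p'|\le C\alpha\sum_a\tau_a\tilde p_a.$$
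If $s$ and $s'$ differ only in cell $a$, then
$$\mathrm{KL}(p_s\|p_{s'})\le\int\frac{(p_s-p_{s'})^2}{p_{s'}}\le C\alpha^2\int p_a\le\frac{C\alpha^2\ell^3}L.$$

The shifts are independent, so the mutual information between $s_a$ and $x_2,\dots,x_d$ is at most its conditional version given the other shifts. The latter is at most $d$ times the last bound. Pinsker's inequality yields $\mathbb E\tau_a^2\le Cd\alpha^2\ell^3/L$. By Minkowski's inequality,
$$\mathbb E\int\frac{(\hat p'-p')^2}{p}\le\frac{Cd\alpha^4\ell^4}{L}=o(L^{-2}),$$
because $\alpha^4=(dN)^{-1-\varepsilon}$. The Bayes gain is therefore at most
$$\frac{I(f)+o(1)}{L^2}=(1+\varepsilon)\frac{I(f)+o(1)}{4\pi^2}\,\psi.\tag{5}$$

Suppose that $\mathbb P(\beta\notin\Theta_K)$ is negligible. Then the event $\{\beta\in\Theta_K,\ \|\beta\|_\infty\le d^3\}$ has negligible complement. Clipping an estimator to $[-d^3,d^3]^d$ cannot increase its loss on this event. By Cauchy–Schwarz, the complement contributes negligibly to the average gain of the clipped estimator. Hence (5) also bounds $G(d,K)$. It remains to choose $f$.

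**Step 3: counting groups.** Condition on the shifts. All bounds below are uniform in them. A *site* is a cell meeting the support of $f(\cdot/L)$ together with a point of its lattice. The coefficients choose sites independently, with probabilities $\pi_j\le\|f\|_\infty/N$. The number of groups is at most the number $D$ of occupied sites.

Sites farther than $\ell^2$ from their cell have negligible total probability. If $f$ is supported on an interval of length $\lambda$, the number $M$ of remaining sites satisfies
$$M\le\Big(\frac{\lambda L}{\ell^3}+2\Big)\Big(\frac{\ell^3+2\ell^2}h+1\Big)=(\lambda+o(1))N.\tag{6}$$

We also need concentration when $K>d/2$. Let $n_j$ be the occupancy numbers and $Y_j=(n_j-1)_+$. Then $d-D=\sum_jY_j$, and
$$\sum_j\mathbb EY_j^2\le d^2\sum_j\pi_j^2\le Cd^2/N\le C(d-K).$$
Occupancy numbers are negatively associated (Dubhashi and Ranjan 1998), so for $t>0$,
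$$\mathbb Ee^{-t\sum_j Y_j}\le\prod_j\mathbb Ee^{-tY_j}\le\exp\Big(-t\sum_j\mathbb EY_j+\frac{t^2}2\sum_j\mathbb EY_j^2\Big).$$
Chernoff's bound and **A.2** now show that, for fixed $\eta>0$,
$$\mathbb ED\le K-\eta(d-K)\quad\Longrightarrow\quad\mathbb P(D>K)\text{ is negligible}.\tag{7}$$

*The case $K/d\to0$.* Rescale $f_*$ to have support length $1-\varepsilon$. Since $N\sim K$, (6) gives $M\le K$ for large $d$. Here $I(f)=4\pi^2/(1-\varepsilon)^2$.

*The general case.* Use support length $(1-\varepsilon)/2$, so that $I(f)=16\pi^2/(1-\varepsilon)^2$ and $M\le(1-\varepsilon/2)N/2$. If $K\le d/2$, then $M\le N/2\le K$. Otherwise, concavity and the inequality $1-e^{-t}\le t/(1+t/2)$ give
$$\mathbb ED\le M\big(1-(1-1/M)^d\big)+o(1)\le\frac d{1+d/(2M)}+2\le\frac{dK}{d+\varepsilon(d-K)/2}+2.$$
The right side is at most $K-\varepsilon(d-K)/8+2$, so (7) applies.

*The case $K/d\to1$.* A logistic density satisfies $I(f)=12(\int f^2)^2$. Smooth truncation and rescaling give an admissible $f$ with $\int f^2=2(1+\varepsilon)$ and $I(f)\le48(1+\varepsilon)^3$.

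A site at $\theta$ that lies inside its cell, farther than $\ell^2$ from both ends, has probability $(f(\theta/L)+o(1))/N$. A Riemann sum therefore gives $\sum_j\pi_j^2\ge(2+2\varepsilon-o(1))/N$. Since $Y_j\ge\binom{n_j}2-\binom{n_j}3$ and $d\max_j\pi_j\to0$,
$$\mathbb E(d-D)\ge(1+\varepsilon-o(1))\,d^2/N\ge(1+\varepsilon-o(1))(d-K).$$
Again (7) applies.

Substituting each choice in (5) and letting $\varepsilon\to0$ gives the constants $1$, $4$ and $12/\pi^2$. ∎

### Theorem 1: Lower Bounds on the Gain

We analyze estimator (3). All estimates are uniform in $\beta\in\Theta_K$.

**Step 1: kernel bounds.** The logistic function satisfies
$$|w'|\le w/\ell^4,\qquad w(t)\ge\tfrac14e^{-|t|/\ell^4},\qquad |H(t)-\mathbb I(t>0)|\le2w(t).$$
In particular, $w(t+r)\le e^{|r|/\ell^4}w(t)$, and $|H*\varphi_a-H|\le Cw$ for $a\le3$. Each $F_a$ is even and integrates to one. Integrating the tails in (2) gives
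$$|q|\le C\ell^2e^{\omega^2}w,\qquad|q*\varphi_v|\le C\ell^2e^{\omega^2/2}w,\qquad|q*\varphi_{2v}|\le Cw.\tag{8}$$
The last bound uses $\int_{|t|}^\infty F_0\le ce^{-t^2/(2\ell^2)}$.

The cutoff satisfies $\chi(t)\le\min(1,1/t)$. It also satisfies $|t\chi'(t)|\le\delta(1-\chi(t))$, because
$$\delta(1-\chi(t))=\int_0^{t^\delta}(1+r)^{-1/\delta-1}dr\ge t^\delta(1+t^\delta)^{-1/\delta-1}.$$
Consequently, for large $d$,
$$\overline{\chi b}\le\ell,\qquad\overline{\chi\rho}\le\frac{\ell^6}N,\qquad\chi_i\rho_i\le\frac{\ell^6}K,\qquad\Big|\frac{\partial\chi_i}{\partial x_i'}\Big|\le\frac{\delta(1-\chi_i)}{\ell^4}.\tag{9}$$

The event $\|x'-\beta\|_\infty>\ell^2$ has negligible probability, and $g$ and its derivatives are bounded by a power of $d$. We may therefore condition on an $x'$ outside this event. Write $\mathbb E''$ for expectation over $x''$. Both $w(\beta_i-\beta_j)$ and $(w*\varphi_{2v})(\beta_i-\beta_j)$ now equal $(1+O(\ell^{-2}))w(x_i'-x_j')$.

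By (8), $|\mathbb E''r_i|\le C_0\rho_i$ for an absolute constant $C_0$. We set $\delta=1/(2C_0)$.

**Step 2: the squared norm.** Given $x_i''$, the summands of $r_i$ are independent. Bounding their conditional means and variances by (8) gives
$$\mathbb E''r_i^2\le C\ell^4\big(e^{\omega^2}\rho_i^2+e^{2\omega^2}\rho_i/d\big).$$
By (9),
$$\mathbb E''\,\overline{\chi^2r^2}\le C\ell^{16}\Big(\frac{e^{\omega^2}}{NK}+\frac{e^{2\omega^2}}{dN}\Big)=o(1).$$
Here we used $e^{2\omega^2}=(dN)^{1-\varepsilon}$ and $\sqrt{dN}\le NK$, which follows from **A.1**. Hence
$$L^2\,\mathbb E''\,\overline{g^2}\le\overline{W(u)^2}+o(1).\tag{10}$$

**Step 3: the divergence.** For fixed $\zeta$, we have $\partial/\partial x_i=\partial/\partial x_i'+\partial/\partial x_i''$. Thus
$$L^2\frac{\partial g_i}{\partial x_i}=W'(u_i)b_i+W'(u_i)\chi_i\frac Ld\sum_{j\ne i}q'(x_i''-x_j'')+Lr_i\frac{\partial[W'(u_i)\chi_i]}{\partial x_i'}.$$
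Since $q'*\varphi_{2v}=F_0-\ell^{-4}w*\varphi_{2v}$, the first two properties in (2) give
$$\mathbb E''\frac Ld\sum_{j\ne i}q'(x_i''-x_j'')\ge\frac Nd(m_i-1)-(1+C\ell^{-2})b_i.$$

Put $B_i=(1-\chi_i)b_i$. By (9) and the choice of $\delta$, the expectation of the third term has absolute value at most $C\chi_i\rho_ib_i+\frac12W'(u_i)B_i$. Also, $\bar b\le\ell+\bar B$. By (9) and **A.1**, the average of $\ell^{-2}\chi_ib_i+\chi_i\rho_ib_i$ is therefore $o(1)(1+\bar B)$.

Define $\Gamma=\frac{L^2}d\mathbb E''[2\operatorname{div}g-\|g\|^2]$. By (1), its mean over $x'$ is $L^2\,\mathrm{Gain}$. Combining the preceding bounds with (10),
$$\Gamma\ge\frac2d\sum_iW'(u_i)\Big[\frac{B_i}2+\chi_i\frac Nd(m_i-1)\Big]-\overline{W(u)^2}-o(1)(1+\bar B).\tag{11}$$

**Step 4: removing the cutoff.** Fix a sufficiently large constant $A\ge2$, depending on $W$. If $\bar B>A$, then (11) gives $\Gamma\ge50$, which exceeds every target below.

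Suppose instead that $\bar B\le A$. Since $\bar B\ge(1-\chi(\bar b/\ell))\bar b$, we have $\bar b=o(\ell)$ and hence $\bar\rho\to0$. Each $u_i$ is within $2\rho_i$ of $d^{-1}|\{j:x_j'<x_i'\}|$. The empirical law of the $u_i$ therefore tends to the uniform law on $[0,1]$.

The bracket in (11) is a convex combination of $b_i/2$ and $N(m_i-1)/d$. For each $i$, either $b_i/2\ge AN/K$ or $\chi_i=1-o(1)$. Setting $M_i=\min(m_i-1,Ad/K)$, we obtain
$$\Gamma\ge(2-o(1))\frac Nd\,\overline{W'(u)M}-\int_0^1W^2-o(1).\tag{12}$$

**Step 5: choosing the score.** The inequality $m+t^2/m\ge2t$ implies
$$M_i\ge2t-1-t^2/m_i\qquad\text{for }0\le t\le Ad/(2K).\tag{13}$$

*The general case.* Taking $t=d/K$ gives $\bar M\ge d/K-1=d/N$. With $W(u)=12(u-\frac12)$, (12) yields $\Gamma\ge12-o(1)$.

*The case $K/d\to1$.* Since $m_i$ is an integer, $M_i\ge2(1-1/m_i)$. Thus $N\bar M/d\ge2K/d\to2$. With $W(u)=24(u-\frac12)$, we get $\Gamma\ge48-o(1)$.

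*The case $K/d\to0$.* Let $\gamma=\int_0^1\sqrt{W'}$. Take $t=d\gamma/(K\sqrt{W'(u_i)})$ in (13), which is allowed for large $A$. Multiplying by $W'(u_i)$ and averaging gives
$$\frac Nd\overline{W'(u)M}\ge\frac NK\Big(2\gamma\,\overline{\sqrt{W'(u)}}-\gamma^2\Big)-\frac{CN}d=\gamma^2-o(1).$$
So $\Gamma\ge2\gamma^2-\int W^2-o(1)$.

Define $W_*$ by $W_*\big(\int_{-1/2}^tf_*\big)=2\pi\tan(\pi t)$. Substitution gives $\int\sqrt{W_*'}=2\pi$ and $\int W_*^2=4\pi^2$. For the admissible scores $W(u)=W_*(\eta+(1-2\eta)u)$, the quantity $2\gamma^2-\int W^2$ tends to $4\pi^2$ as $\eta\to0$.

Finally, $L^{-2}=(1-\varepsilon)\psi/(4\pi^2)$. Averaging over $x'$ and letting $\varepsilon,\eta\to0$ gives the constants $3/\pi^2$, $12/\pi^2$ and $1$. ∎

### Corollary 1

The least-squares estimator is sufficient and has covariance $\Sigma=\sigma^2(\mathbf X^T\mathbf X)^{-1}$. The analogue of (1) is $\mathbb E[2z^T\Sigma^{-1}g-g^T\Sigma^{-1}g]$, where $z\sim\mathcal N(0,\Sigma)$.

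Suppose that $\Sigma_1\preceq\Sigma_2\preceq\kappa\Sigma_1$. Adding independent noise to $x_1=\beta+z_1$ produces $x_2=\beta+z_2$ with covariance $\Sigma_2$, and $\mathbb E[\Sigma_1^{-1}z_1\mid x_2]=\Sigma_2^{-1}z_2$. Since $\Sigma_1^{-1}\preceq\kappa\Sigma_2^{-1}$, the estimator $x_1-g(x_2)/\kappa$ gains at least $1/\kappa$ times as much as $x_2-g(x_2)$. Apply this to the pairs $(\lambda_{\min}(\Sigma)\mathbf I,\Sigma)$ and $(\Sigma,\lambda_{\max}(\Sigma)\mathbf I)$. ∎

### Theorem 2

**GFLasso.** Write $\lambda=\lambda_2$. In the order of $x$, the solution is the isotonic regression of $x_{(i)}-\lambda(2i-d-1)$ (Bach 2011). Its divergence is almost surely its number of distinct values (Meyer and Woodroofe 2000). Isotonic regression pools adjacent violators. Hence $\operatorname{div}g$ is at least the number of indices $i$ for which $(x_i,x_i+2\lambda)$ contains another observation.

Given $x_i$, the other members of its group fall in this interval independently, each with probability at most $\lambda$. Since $d\lambda\to0$,
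$$\mathbb E\operatorname{div}g\ge(1-d\lambda)\sum_i(m_i-1)\,\mathbb P(0<z_1-z_2<2\lambda)\ge(1-o(1))\frac{\lambda d^2\nu}{\sqrt\pi}.$$
The residual $g$ is a subgradient of the penalty, so it is a convex combination of permutations of $(\lambda(2i-d-1))_i$. Thus $\|g\|^2\le\lambda^2d^3/3$. Substituting in (1) proves the first claim.

For DFG and for Theorem 3, we use the following reduction. Fix an ordered partition $\mathcal A_1,\dots,\mathcal A_K$. Let $z^\perp$ be $z$ with its group means subtracted, and let
$$\mathcal B_T=\{b:\ |b_i-4^kT|<T\text{ for all }k\text{ and }i\in\mathcal A_k\}.$$

**Lemma 1** *Suppose $\Phi(z)\ge0$ does not depend on $T$, and $2\langle z^\perp,g\rangle-\|g\|^2\le\Phi(z)$ whenever $\widehat\beta\in\mathcal B_T$ for some $T>0$. Then the worst-case gain of $\widehat\beta=x-g$ is at most $\mathbb E\Phi/d$.*

*Proof.* We may assume that the worst-case gain is nonnegative, so $\mathbb E\|g\|^2\le4d$. Give group $k$ the value $T(4^k+\eta_k)$, where the $\eta_k$ are independent with density $f_*$. The group means of $x$ are independent of $z^\perp$. Brown's identity gives $\mathbb E\|\mathbb E[z-z^\perp\mid x]\|^2\le4\pi^2K/T^2$. So replacing $z$ by $z^\perp$ changes the prior average of (1) by $o(1)$ as $T\to\infty$ with $d$ fixed.

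The new integrand is at most $\|z\|^2$, and it is negative if $\|g\|>2\|z\|$. If $\|g\|\le2\|z\|$ and $\|z\|\le T/10$, then $\widehat\beta\in\mathcal B_T$. Its mean is therefore at most $\mathbb E\Phi+\mathbb E[\|z\|^2\mathbb I(\|z\|>T/10)]$. Let $T\to\infty$. ∎

**DFG.** Use a balanced partition, with sizes at most $m=\lceil d/K\rceil=o(d)$. Three coefficients with sorted values $a\le b\le c$ contribute $2(c-a)+\max(b-a,c-b)$ to $\Omega_{GD}$. On $\mathcal B_T$, this contribution is:

- $3c-b-2a$, if they belong to three different groups;
- $3c-\frac32(a+b)+\frac12|a-b|$, if only $a$ and $b$ share a group;
- $\frac32(b+c)-3a+\frac12|b-c|$, if only $b$ and $c$ share a group;
- a seminorm bounded by $\frac32(|a-b|+|b-c|+|a-c|)$, if all three share a group.

Hence $\Omega_{GD}=\langle\gamma,\cdot\rangle+R_0$ on $\mathcal B_T$. The vector $\gamma$ is constant on groups and sums to zero. The seminorm $R_0$ satisfies
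$$R_0\le(d/2+m)V,\qquad V(b)=\sum_k\sum_{i<j\in\mathcal A_k}|b_i-b_j|.$$

Consider a feature $i$ with a fraction $u$ of the features in lower groups. Only $O(md)=o(d^2)$ triples containing $i$ have a repeated group. Counting the triples in which $i$ is the top, middle or bottom element gives, uniformly in $i$,
$$\gamma_i=\tfrac{d^2}2\big[3u^2-2u(1-u)-2(1-u)^2+o(1)\big].$$
The polynomial is $3u^2+2u-2$, whose square has integral $32/15$ over $[0,1]$. Thus $\|\gamma\|^2\sim8d^5/15$.

If $\widehat\beta\in\mathcal B_T$, optimality gives $g=\lambda_1\mathbf 1+\lambda_2\gamma+\lambda_2g_0$ with $g_0\in\partial R_0(\widehat\beta)$. These three terms are orthogonal, because $R_0$ vanishes on vectors that are constant on groups. Therefore, for all $\lambda_1,\lambda_2\ge0$,
$$2\langle z^\perp,g\rangle-\|g\|^2\le2\lambda_2R_0(z)-\lambda_2^2\|\gamma\|^2\le R_0(z)^2/\|\gamma\|^2.$$

The sum $V(z)$ has $d^2\nu/2$ terms of mean $2/\sqrt\pi$, and each is independent of all but at most $2m$ others. Its variance is $O(md^2\nu)$. This is $o(d^4\nu^2)$, because $d^2\nu\ge m(d-K)/2$. So $\mathbb EV^2\sim d^4\nu^2/\pi$, and Lemma 1 bounds the worst-case gain by
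$$(1+o(1))\,\frac1d\cdot\frac{(d/2)^2d^4\nu^2/\pi}{8d^5/15}=\Big(\frac{15}{32\pi}+o(1)\Big)\nu^2.\qquad∎$$

### Theorem 3

Fix $\eta\in(0,\frac14)$, and let $J=\lceil\eta K\rceil$ and $K'=K-2J$. Make the lowest $J$ and highest $J$ groups singletons. Number the middle groups $1,\dots,K'$ and the two adjacent singletons $0$ and $K'+1$. Put
$$\mu_k=\frac{2(d-K)}{K'+1}\sin^2\frac{\pi k}{K'+1}.$$
These numbers sum to $d-K$. Rounding the numbers $1+\mu_k$ gives middle sizes $n_k\in[\mu_k,\mu_k+2]$ with total $d-2J$.

Since $g\in\partial R(\widehat\beta)$ and $R$ is invariant under swaps, $\widehat\beta_i<\widehat\beta_j$ implies $g_i\le g_j$. Suppose $\widehat\beta\in\mathcal B_T$, and let $a_k$ be the maximum of $g$ on group $k$. Then $g$ lies in $[a_{k-1},a_k]$ on that group. Since $z^\perp$ sums to zero on every group,
$$\langle z^\perp,g\rangle\le\sum_{k=1}^{K'}V_k(a_k-a_{k-1}),$$
where $V_k$ is half the $\ell_1$ norm of $z^\perp$ on group $k$.

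The variable $V_k$ has mean at most $n_k/\sqrt{2\pi}$ and is $\frac12\sqrt{n_k}$-Lipschitz in $z$. With $c_\eta=1/\sqrt{2\pi}+\eta$, Gaussian concentration gives $\mathbb P(V_k>c_\eta n_k+t)\le e^{-8\eta t}$. Thus $Z=\max_k(V_k-c_\eta\mu_k)_+$ has $\mathbb EZ^2=O(\log^2K)$.

The singletons force $|a_0|,|a_{K'}|\le\|g\|/\sqrt J$. Summation by parts yields
$$\langle z^\perp,g\rangle\le c_\eta\sum_{k=0}^{K'}a_k(\mu_k-\mu_{k+1})+2Z\|g\|/\sqrt J.$$

Charge each positive $a_k$ to group $k+1$ and each negative $a_k$ to group $k$. No group is charged twice, so $\sum_ka_k^2\min(n_k,n_{k+1})\le\|g\|^2$. Moreover,
$$\sum_{k=0}^{K'}\frac{(\mu_{k+1}-\mu_k)^2}{\min(n_k,n_{k+1})}\le(4\pi^2+o(1))\frac d{K'^2}.$$
Indeed, the two end terms are $O(d^2/K^6)=o(d/K^2)$ by **A.1**. After $n_k$ is replaced by $\mu_k$, the other terms form a Riemann sum for $I(f_*)$.

By Cauchy–Schwarz, Lemma 1 applies with
$$\Phi=\big[c_\eta(2\pi+o(1))\sqrt d/K'+2Z/\sqrt J\big]^2.$$
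The hypothesis gives $\mathbb EZ^2/J=o(d/K^2)$. Hence $\mathbb E\Phi/d\le(2\pi+O(\eta)+o(1))/K^2$. Let $\eta\to0$. ∎

## Conclusion and Future Work

For orthogonal designs with Gaussian noise, under **A.1** and **A.2**, we determined the order of the error reduction that feature grouping can guarantee without separation. We also found the leading constant when $K/d$ tends to 0 or 1. Rank shrinkage attains this order, while DFG does not. These are worst-case statements, and DFG may still outperform GFLasso on particular coefficients.

Three questions remain open: the constant when $K/d$ has a limit in $(0,1)$, the order when $d-K=O(\log d)$, and whether the adaptive weights of ADFG can attain the optimal order.
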